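# Distribution-Free Learning of Continuous Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous submodular functions model diminishing returns when resources are divisible. Algorithms for optimizing them usually assume that the objective can be evaluated on demand. When the objective must instead be learned from logged data, the learner does not control the input distribution and may know no smoothness bound.

In this paper, we determine the sample complexity of this problem for bounded functions of $d\ge3$ variables that are monotone submodular or DR-submodular. The fat-shattering dimension at scale $\varepsilon$ is $(\Theta(1)/\varepsilon)^{d-1}$. The minimax squared error from $n$ noisy examples, over all input distributions, is $\Theta(n^{-2/(d+1)})$. These bounds have no logarithmic factors, and their constants do not depend on $d$. For the monotone classes and $d\ge4$, least squares attains only $\Theta(n^{-1/(d-1)})$. Finally, we give an estimator that runs in time polynomial in $n$ and $d$ and is optimal up to a factor $O((1+d^{-1}\log n)^2)$.

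## 1. Introduction

A set function is submodular when an item adds less to a large set than to a small one. Identifying sets with binary vectors turns this property into an inequality that makes sense on the whole cube.

**Definition 1 (Continuous submodularity).** A function $f:[0,1]^d\to\mathbb R$ is *submodular* if, for all $x,y$,
$$f(x)+f(y)\ge f(x\vee y)+f(x\wedge y),$$
where $\vee$ and $\wedge$ act coordinate-wise. It is *DR-submodular* (DR stands for diminishing returns) if it is also concave in each coordinate.

The word "continuous" refers to the domain, and $f$ may have jumps. The optimization of these functions is well studied. We consider the question that comes before it: *how many examples are needed to learn such a function when nothing is known about the input distribution?*

**Inputs the Learner Does Not Choose.** Consider an advertiser who wants to predict reach from the spending on $d$ channels. If all past campaigns used the same total budget, the data lie on a hyperplane. Some channels may also saturate far sooner than others. Guarantees that need a bounded input density or a Lipschitz constant say little here, although diminishing returns remains a plausible assumption.

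**Shape Constraints without Smoothness.** The familiar shape constraints do not suffice in this setting. Bounded functions of two variables that are both monotone and concave cannot be learned at any rate that is uniform over input distributions. Submodular functions behave differently, because each of their increments lies between the increments in two extreme contexts. We turn this fact into matching upper and lower bounds.

**Organization of the Paper.** Section 2 reviews earlier work. Section 3 develops the structural results, and Section 4 derives the sample complexity. Section 5 gives the polynomial-time estimator, and Section 6 concludes. Full proofs are in the appendices.

## 2. Background and Related Work

**Notation.** Vectors are compared coordinate-wise, and $x|_i\,t$ is $x$ with its $i$-th entry replaced by $t$. "Monotone" means nondecreasing. The letters $c,C$ denote positive *absolute* constants, independent of $d$, $n$ and $\varepsilon$. We write $\|\cdot\|_P$ for the $L_2(P)$ norm, $\|\cdot\|_n$ for its empirical version, and $|\cdot|$ for the Euclidean norm. As is customary, we ignore questions of measurability.

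The learner sees $n$ i.i.d. copies of $(X,Y)\in[0,1]^d\times[0,1]$, where $X\sim P$ and $\mathbb E[Y\mid X]=f^*(X)$. The distribution-free minimax risk of a class $\mathcal F$ is
$$\mathcal R_n(\mathcal F)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f^*\|_P^2,$$
with the supremum over all laws of $(X,Y)$ such that $f^*\in\mathcal F$.

The *uniform entropy* $H(\varepsilon,\mathcal F)$ is the supremum of $\log N$ over all $P$ and all $f_1,\dots,f_N\in\mathcal F$ at pairwise $L_2(P)$ distance greater than $\varepsilon$. Points $x_1,\dots,x_m$ are *$\gamma$-shattered* if there are numbers $r_k$ such that, for every $\sigma\in\{\pm1\}^m$, some $f\in\mathcal F$ has $\sigma_k(f(x_k)-r_k)\ge\gamma$ for all $k$. The supremum of such $m$ is $\mathrm{fat}_\gamma(\mathcal F)$.

### 2.1 Learning over Discrete Domains

Balcan and Harvey (2018) initiated distribution-free learning of submodular set functions and proved strong lower bounds. Under product distributions, Gupta et al. (2011) and Feldman et al. (2013) obtained positive results from tree decompositions, which they control by telescoping marginal gains. Our tree uses a telescoping argument of the same kind. On $\{0,1\}^d$ the fat-shattering dimension is at most $2^d$, so these works do not address the dependence on accuracy that arises on continuous domains.

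### 2.2 Structure over Continuous Domains

The theory goes back to Topkis (1978). Bach (2019) studies minimization, and Bian et al. (2017, 2020) study maximization. We need the following characterization.

**Lemma 2 (Weak DR property; Topkis, 1978; Bian et al., 2017, 2020).** *A function $f$ is submodular if and only if, for all $i$, all $x\le y$ and all $s<t$,*
$$f(x|_i\,t)-f(x|_i\,s)\ \ge\ f(y|_i\,t)-f(y|_i\,s).\tag{1}$$

Our lower bound also uses the rule that monotone changes of the individual coordinates preserve submodularity (Bian et al., 2020).

### 2.3 Shape-Constrained Regression

The closest statistical work is that of Hütter et al. (2020), who estimate submodular functions on a complete two-dimensional lattice. Benkeser and van der Laan (2016) and Fang et al. (2021) treat higher dimensions under constraints on mixed differences of *all* orders. Submodularity constrains only those of order two. We know of no distribution-free rate for submodular functions of three or more continuous variables. Table 1 places our result among the known rates.

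| Assumption on $f^*$ | Inputs | Squared error |
|---|---|---|
| Lipschitz (Györfi et al., 2002) | arbitrary | $n^{-2/(d+2)}$ |
| Monotone (Han et al., 2019) | lattice | $n^{-1/d}$, up to logarithms |
| Concave (Han and Wellner, 2016) | uniform on a polytope | $n^{-4/(d+4)}$ |
| Bounded Hardy–Krause variation (Fang et al., 2021) | lattice | $n^{-2/3}$, up to logarithms |
| Monotone and concave (Observation 4) | arbitrary | does not tend to zero |
| **Monotone submodular or DR-submodular (Theorem 9)** | **arbitrary** | $n^{-2/(d+1)}$ |

*Table 1: Minimax rates for bounded regression functions, $d\ge3$.*

### 2.4 Our Contributions

**Tight capacity bounds.** Both the fat-shattering dimension and the uniform entropy are $(\Theta(1)/\varepsilon)^{d-1}$ (Theorem 8).

**Optimal learning rates.** The minimax rate is $n^{-2/(d+1)}$ for squared error (Theorem 9). For $d\ge4$, it is $n^{-1/(d-1)}$ for agnostic learning with absolute loss (Corollary 10). Assuming joint concavity as well improves neither rate.

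**The rate of least squares.** Over the monotone classes, least squares is polynomially suboptimal for every $d\ge4$ (Proposition 11).

**An efficient estimator.** A tree of median splits with a lasso at each leaf is nearly optimal. Its running time is a polynomial whose degree does not depend on $d$ (Theorem 12).

## 3. Properties of Bounded Submodular Functions

The proofs for this section are in Appendix A.

### 3.1 The Function Classes

Call a univariate function $h$ *unimodal* if $h(s)\ge\min\{h(r),h(t)\}$ whenever $r<s<t$. Monotone functions and concave functions are both unimodal.

**Definition 3 (Admissible classes).** Among functions $[0,1]^d\to[0,1]$, let

- $\mathcal U_d$ be the submodular functions that are unimodal in each coordinate;
- $\mathcal M_d$ be the monotone submodular functions;
- $\mathcal D_d$ be the DR-submodular functions, not necessarily monotone;
- $\mathcal C_d$ be the jointly concave members of $\mathcal M_d\cap\mathcal D_d$.

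A class $\mathcal F$ is *admissible* if $\mathcal C_d\subseteq\mathcal F\subseteq\mathcal U_d$.

All four classes are admissible. We prove upper bounds for $\mathcal U_d$ and lower bounds for $\mathcal C_d$. Neither condition defining $\mathcal U_d$ suffices alone.

**Observation 4.** *For $d\ge2$, the submodular functions into $[0,1]$ have $\mathrm{fat}_{1/4}=\infty$. So do the monotone concave functions into $[0,1]$.*

### 3.2 Rounding One Coordinate

Fix $f\in\mathcal U_d$ and a finite grid $G_1\times\dots\times G_d$ with $\{0,1\}\subseteq G_i\subset[0,1]$. Given a coordinate $i$ and points $a\le b$, define for $t\in G_i$
$$\alpha(t)=\max_{s\in G_i,\ s\le t}f(a|_i\,s)-f(a|_i\,0),\qquad \beta(t)=\max_{s\in G_i,\ s\ge t}f(b|_i\,s)-f(b|_i\,1).$$
Both take values in $[0,1]$. The *label* of $t$ at resolution $\eta$ is the integer $\lfloor\alpha(t)/\eta\rfloor-\lfloor\beta(t)/\eta\rfloor$.

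**Lemma 5 (Labels).** *The labels partition $G_i$ into intervals, and the partition at resolution $\eta/2$ refines the one at resolution $\eta$. If $s$ and $t$ have the same label, then $|f(x|_i\,t)-f(x|_i\,s)|\le\eta$ whenever $a\le x\le b$.*

### 3.3 Rounding Many Coordinates

Applying Lemma 5 to each coordinate separately gives $(Cd/\varepsilon)^d$ cells for total error $\varepsilon$. Choosing the intervals adaptively removes the factor $d^d$.

An *ordered tree* of depth $q$ splits $G_1$ into intervals, then splits $G_2$ into intervals separately under each of them, and continues up to $G_q$. Its leaves are boxes that partition $G_1\times\dots\times G_q$.

**Proposition 6 (Tree approximation).** *Let $f\in\mathcal U_d$, $0\le q\le d$ and $0<\varepsilon\le1$. There is an ordered tree of depth $q$ with at most $(17/\varepsilon)^q$ leaves, and a point $z_B$ in each leaf $B$, such that*
$$|f(x,y)-f(z_B,y)|\le\varepsilon\qquad\text{for all }x\in B,\ y\in[0,1]^{d-q}.$$

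**Proof sketch.** We move one point up from $\mathbf 0$ and another down from $\mathbf 1$, as in the double greedy algorithm of Buchbinder et al. (2012), and use them as $a$ and $b$. By (1), the values of $\alpha$ along any branch sum to at most one, and so do those of $\beta$. The label sequences therefore lie in a small $\ell_1$ ball.

### 3.4 Large Shattered Sets

**Proposition 7 (Shattering).** *Let $d\ge2$, $c_0=2^{-15}$ and $0<\gamma\le c_0$. There are $m\ge(c_0/\gamma)^{d-1}$ points $x_k$ and numbers $r_k$ with $|r_k-r_1|\le40\gamma$ such that the following holds. For every $\sigma\in\{\pm1\}^m$, some $f_\sigma\in\mathcal C_d$ with values in $[1/4,3/4]$ satisfies $f_\sigma(x_k)=r_k+\gamma\sigma_k$ for all $k$.*

**Proof sketch.** A concave function of $\sum_ix_i$ can concentrate its curvature in a slab of width $w$. That curvature absorbs the mixed derivatives of bumps of height about $w$ on disjoint $\ell_1$ balls in the slab. A logarithmic change of each coordinate then makes the function jointly concave.

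Perturbations around well-separated points are used for set functions by Balcan and Harvey (2018) and Dobzinski and Vondrák (2012).

## 4. Sample Complexity of Continuous Submodular Functions

The proofs for this section are in Appendix B.

### 4.1 Entropy and Fat-Shattering Dimension

**Theorem 8 (Capacity).** *There is an absolute constant $A\ge1$ such that $H(\varepsilon,\mathcal U_d)\le(A/\varepsilon)^{d-1}$ for all $d\ge3$ and $\varepsilon>0$. For every admissible $\mathcal F$ and $\varepsilon\le c_0$,*
$$(c_0/\varepsilon)^{d-1}\ \le\ \mathrm{fat}_\varepsilon(\mathcal F)\ \le\ 8H(\varepsilon,\mathcal F)\ \le\ 8(A/\varepsilon)^{d-1}.$$

**Proof sketch.** Rounding every coordinate would give exponent $d$. Instead, we round $d-3$ coordinates by Proposition 6, round two more at all dyadic resolutions, and leave the last one free. By (1), the difference between two consecutive roundings is a small nonincreasing function of the last coordinate. Such functions have entropy proportional to their range under every distribution, which saves one power of $1/\varepsilon$.

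### 4.2 Minimax Rates

**Theorem 9 (Squared error).** *For all $d\ge3$, $n\ge1$ and admissible $\mathcal F$,*
$$c\,n^{-2/(d+1)}\ \le\ \mathcal R_n(\mathcal F)\ \le\ C\,n^{-2/(d+1)}.$$
*The lower bound also holds for $d=2$.*

Since the constants are absolute, $d$ may grow with $n$. For example, reaching a small constant error takes $2^{\Theta(d)}$ examples.

**Corollary 10 (Absolute loss).** *Let $d\ge4$ and let $\mathcal F$ be admissible. Under every law of $(X,Y)$, empirical risk minimization satisfies*
$$\mathbb E|\hat f(X)-Y|-\inf_{f\in\mathcal F}\mathbb E|f(X)-Y|\le Cn^{-1/(d-1)}.$$
*Every learner incurs at least $cn^{-1/(d-1)}$ under some law with $Y=f(X)$ and $f\in\mathcal F$.*

### 4.3 Suboptimality of Least Squares

Least squares can be suboptimal over large classes (Birgé and Massart, 1993; Kur et al., 2024). Here we can identify its exact rate.

**Proposition 11 (Least squares).** *Let $d\ge4$ and $\mathcal C_d\subseteq\mathcal F\subseteq\mathcal M_d$. Every least squares estimator over $\mathcal F$ has worst-case risk between $cn^{-1/(d-1)}$ and $Cn^{-1/(d-1)}$. The lower bound holds for a constant $f^*$.*

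## 5. A Polynomial-Time Algorithm

The estimator behind Theorem 9 searches an exponentially large net. We now replace this search by dynamic programming over trees, in the manner of Donoho (1997). The proofs are in Appendix C.

### 5.1 Median Trees with Lasso Leaves

Put $q=d-2$. A *state* is a pair $(B,i)$, where $B\subseteq[0,1]^q$ is a box and $i\le q+1$. The points of a state are the examples whose first $q$ coordinates lie in $B$. States with $i=q+1$ are *leaves*. Every other state has two possible moves.

- **Pass.** The only child is $(B,i+1)$.
- **Split.** Let $\mu$ be a median of the $i$-th coordinates of its points. The children are $(B\cap\{x_i<\mu\},i)$, $(B\cap\{x_i>\mu\},i)$ and $(B\cap\{x_i=\mu\},i+1)$. Children without points are discarded.

A *median tree* starts at $([0,1]^q,1)$ and chooses one move at each non-leaf state that it reaches.

In the last two coordinates we fit the class
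$$\mathcal Q=\Big\{(s,t)\mapsto\sum_jc_j\mathbf 1[s\ge a_j,\ t\ge b_j]\ :\ \sum_j|c_j|\le7\Big\}.$$
This is the bivariate lasso of Benkeser and van der Laan (2016) and Fang et al. (2021).

> **Algorithm 1: Median-Tree Lasso**
>
> **Input:** $n$ examples and a leaf budget $K$.
>
> 1. List all states reachable from the root.
> 2. For each leaf $(B,q+1)$, fit $g_B\in\mathcal Q$ to its points by least squares. Its cost is the residual sum of squares.
> 3. Working upward, compute for each state and each $k\le\min\{K,n\}$ the cheapest subtree with at most $k$ leaves.
>
> **Output:** $\hat g(x)=\sum_B\mathbf 1_B(x_1,\dots,x_q)\,g_B(x_{d-1},x_d)$, summed over the leaves of the cheapest median tree with at most $K$ leaves.

### 5.2 Guarantee

Set
$$\ell=1+\frac{\log_2n}{d},\qquad\varepsilon=2312\,\ell\,n^{-1/(d+1)},\qquad K=\lfloor289^d(\ell/\varepsilon)^{d-2}\rfloor.\tag{2}$$
If $\varepsilon>1$, output $\hat g=0$. Otherwise run Algorithm 1. We have not optimized the constants.

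**Theorem 12 (Efficient learning).** *For $d\ge2$, this estimator runs in time polynomial in the input size. Under every law of $(X,Y)$,*
$$\mathbb E\|\hat g-f^*\|_P^2\le C\Big(\inf_{f\in\mathcal U_d}\|f-f^*\|_P^2+\ell^2n^{-2/(d+1)}\Big).$$

The proof rests on two lemmas. The first says that restricting to medians costs little.

**Lemma 13 (Median refinement).** *Suppose the examples lie on a grid, and take an ordered tree of depth $q=d-2$ with $N$ leaves. There is a median tree with at most $17^d\ell^{d-2}N$ leaves in which the points of each leaf lie in one leaf of the ordered tree.*

The second bounds how much noise the model can fit. Let $\mathcal G_K$ consist of the functions $\sum_B\mathbf 1_Bg_B$, with at most $K$ disjoint boxes and each $g_B\in\mathcal Q$. Identify a function with its vector of values at $n$ fixed points, and put $L=1+\lfloor\log_2n\rfloor$.

**Lemma 14 (Noise bound).** *Let $v\in\mathbb R^n$ and $0\le a\le48$. Let $\xi_1,\dots,\xi_n\in[-1,1]$ be independent and centered. Then*
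$$\mathbb E\sup_{g\in\mathcal G_K}\big[a\langle\xi,g-v\rangle-|g-v|^2\big]\le CdL\big(n^{1/3}K^{2/3}+K\big).$$

**Remarks on running time.** A split either halves the number of points or finishes a coordinate. This leaves at most $n^4$ states, whereas a search over all boxes could involve $n^{\Theta(d)}$.

## 6. Conclusion

We determined the distribution-free sample complexity of bounded monotone submodular and DR-submodular functions, with constants independent of the dimension. We also gave a nearly optimal polynomial-time estimator. Three logarithmic gaps remain: the factor $\ell^2$ in Theorem 12, the squared-error rate for $d=2$, and the absolute-loss rate for $d=3$.

# Appendix

## A. Proofs for Properties of Bounded Submodular Functions

### A.1 Proof of Observation 4

Every function of $x_1$ alone is submodular, which gives the first claim.

For the second, it suffices to take $d=2$. Let $p_j=(8^{-j},8^{j-m-1})$ for $j=1,\dots,m$. For $S\subseteq\{1,\dots,m\}$, put
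$$f_S(x)=\min\Big\{1,\ \min_{j\in S}\tfrac14\big(x_1/p_{j1}+x_2/p_{j2}\big)\Big\}.$$
This function is monotone and concave. At $p_k$, the $j$-th term equals $1/2$ if $j=k$ and is at least $2$ otherwise. Hence $f_S(p_k)$ is $1/2$ for $k\in S$ and $1$ for $k\notin S$. ∎

### A.2 Proof of Lemma 5

Both $\lfloor\alpha/\eta\rfloor$ and $-\lfloor\beta/\eta\rfloor$ are nondecreasing. So the level sets of their sum are intervals, and two points have the same label exactly when both floors agree. The floors at resolution $\eta/2$ determine those at resolution $\eta$, which gives the refinement.

Let $h$ be unimodal and $h^\uparrow(t)=\sup_{r\le t}h(r)$. We claim that
$$h(t)-h(s)\le h^\uparrow(t)-h^\uparrow(s)\qquad(s<t).\tag{3}$$
This is clear if $h(t)\le h(s)$. Otherwise unimodality forces $h(r)\le h(s)$ for all $r<s$. Then $h^\uparrow(s)=h(s)$, and (3) follows.

Now let $s<t$ have the same label. By (1), (3) and the mirror image of (3),
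$$f(x|_i\,t)-f(x|_i\,s)\le f(a|_i\,t)-f(a|_i\,s)\le\alpha(t)-\alpha(s)\le\eta,$$
$$f(x|_i\,s)-f(x|_i\,t)\le f(b|_i\,s)-f(b|_i\,t)\le\beta(s)-\beta(t)\le\eta.\qquad∎$$

### A.3 Proof of Proposition 6

The case $q=0$ is trivial. Otherwise let $\eta=\varepsilon/q$. A node at depth $i-1$ carries representatives $z_{<i}=(z_1,\dots,z_{i-1})$. Split $G_i$ by the labels for $a=(z_{<i},\mathbf 0)$ and $b=(z_{<i},\mathbf 1)$. In each child, let $z_i$ be the least point of its interval.

*Error.* Given $x$ in a leaf, replace $x_1,\dots,x_q$ by $z_1,\dots,z_q$ in that order. At step $i$ the current point lies between $a$ and $b$. By Lemma 5, each step changes $f$ by at most $\eta$.

*Size.* Fix a branch, and let $\alpha_i,\beta_i$ be the functions used at step $i$. Let $p_i\le z_i$ and $p'_i\ge z_i$ attain the maxima defining $\alpha_i(z_i)$ and $\beta_i(z_i)$. Since $p_{<i}\le z_{<i}\le p'_{<i}$, inequality (1) gives
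$$\alpha_i(z_i)=f(z_{<i},p_i,\mathbf 0)-f(z_{<i},0,\mathbf 0)\le f(p_{<i},p_i,\mathbf 0)-f(p_{<i},0,\mathbf 0),$$
$$\beta_i(z_i)=f(z_{<i},p'_i,\mathbf 1)-f(z_{<i},1,\mathbf 1)\le f(p'_{<i},p'_i,\mathbf 1)-f(p'_{<i},1,\mathbf 1).$$
Summed over $i$, each right-hand side telescopes to at most $1$. Thus the labels of the branch form a vector in $\mathbb Z^q$ of $\ell_1$ norm at most $2q/\varepsilon$. This vector determines the branch, so the number of leaves is at most
$$2^q\binom{\lfloor2q/\varepsilon\rfloor+q}{q}\le\big(2e(1+2/\varepsilon)\big)^q\le(17/\varepsilon)^q.\qquad∎$$

### A.4 Proof of Proposition 7

Put $w=128\gamma$, $\bar x=d^{-1}\sum_ix_i$ and $\rho(x,z)=d^{-1}\|x-z\|_1$.

*Step 1: a packing in a slab.* A $\rho$-ball of radius $2w$ has volume $(4wd)^d/d!\le(4ew)^d$. So the cube contains at least $(4ew)^{-d}$ points at pairwise distance at least $2w$. By pigeonhole, some interval $[\theta,\theta+w]$ contains $\bar z$ for a fraction at least $w/2$ of them. These points form a set $Z$ with
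$$|Z|\ge\frac{(4ew)^{-(d-1)}}{8e}\ge(32e^2w)^{-(d-1)}\ge(c_0/\gamma)^{d-1}.$$

*Step 2: submodular perturbations.* Define $\phi:\mathbb R\to\mathbb R$ by $\phi(0)=0$ and by its derivative. The derivative equals $5$ below $\theta-w$, decreases with slope $-1/w$ on $[\theta-w,\theta+2w]$, and equals $2$ afterwards. For $\lambda\in[0,1]^Z$, define on $\mathbb R^d$
$$\psi_\lambda(x)=\phi(\bar x)+\sum_{z\in Z}\lambda_zb_z(x),\qquad b_z(x)=\frac{(w-\rho(x,z))_+^2}{2w}.$$
The sets $\{b_z>0\}$ are disjoint and lie in the slab where $\phi''(\bar x)=-1/w$. For $x_i$ outside the finite set $\{z_i:z\in Z\}$,
$$d\,\partial_i\psi_\lambda(x)=\phi'(\bar x)-\sum_z\lambda_z\frac{(w-\rho(x,z))_+}{w}\operatorname{sign}(x_i-z_i)\ \in[1,6].$$

For $j\ne i$, this expression is continuous and piecewise linear in $x_j$. Where a bump is positive, the first term has slope $-1/(wd)$, and the sum has slope at most $1/(wd)$ in absolute value. Elsewhere only the nonincreasing first term remains. So $\partial_i\psi_\lambda$ is nonincreasing in every other coordinate. Integrating in $x_i$ gives (1), and $\psi_\lambda$ is submodular.

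*Step 3: smoothing.* Convolve $\psi_\lambda$ with a fixed smooth probability density supported in $[-w/8,w/8]^d$. The result $\tilde\psi_\lambda$ is smooth and submodular. Its partial derivatives are at least $1/d$, and its values on the cube lie in $[-1,6]$.

No other bump is active within distance $w/8$ of $z\in Z$. Hence
$$\tilde\psi_\lambda(z)=\tilde\phi(\bar z)+\lambda_z\tilde b,$$
where $\tilde\phi$ is $5$-Lipschitz and $\tilde b\in[w/4,w/2]$ does not depend on $z$.

Given $\sigma\in\{\pm1\}^Z$, take $\lambda_z=w/(4\tilde b)$ if $\sigma_z=1$, and $\lambda_z=0$ otherwise. Then $F_\sigma=\frac13+\frac1{16}\tilde\psi_\lambda$ has values in $[1/4,3/4]$ on the cube. Moreover $F_\sigma(z)=r_z+\gamma\sigma_z$, where $r_z=\frac13+\frac1{16}\tilde\phi(\bar z)+\gamma$. Any two of the $r_z$ differ by at most $5w/16=40\gamma$.

*Step 4: concavity.* Let $u(t)=M^{-1}\log(1+(e^M-1)t)$. This is an increasing bijection of $[0,1]$ with $u''=-M(u')^2$. Put $f_\sigma(x)=F_\sigma(u(x_1),\dots,u(x_d))$. With $D=\operatorname{diag}(u'(x_i))$,
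$$\nabla^2f_\sigma=D\big(\nabla^2F_\sigma-M\operatorname{diag}(\nabla F_\sigma)\big)D.$$
The off-diagonal entries are nonpositive. The finitely many Hessians $\nabla^2F_\sigma$ are bounded on the cube, and $\partial_iF_\sigma\ge1/(16d)$. So one large $M$ makes every $\nabla^2f_\sigma$ negative semidefinite, and then $f_\sigma\in\mathcal C_d$. The required points are the preimages of $Z$. ∎

## B. Proofs for the Sample Complexity

We use four standard results. Below, $\sigma_k$ are independent uniform signs.

**(F1)** (van der Vaart and Wellner, 1996, Theorem 2.7.5.) For every probability measure $Q$ on $\mathbb R$, the monotone functions into $[0,1]$ have a $\delta$-net in $L_2(Q)$ of log-size at most $C/\delta$.

**(F2)** (Györfi et al., 2002, Theorem 11.2.) If the functions in $\mathcal H$ are bounded by $1$ in absolute value, then
$$\Pr\big[\exists h\in\mathcal H:\|h\|_P-2\|h\|_n>t\big]\le3\exp\big(H(\sqrt2\,t/24,\mathcal H)-nt^2/288\big).$$

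**(F3)** (Dudley's bound; see Srebro et al., 2010.) For such a class and $0<a\le1$,
$$\mathbb E\sup_h\frac1n\sum_k\sigma_kh(X_k)\le C\Big(a+n^{-1/2}\int_a^1\sqrt{H(t,\mathcal H)}\,dt\Big).$$

**(F4)** (Contraction; Meir and Zhang, 2003.) Let $\varphi$ be $\kappa$-Lipschitz on an interval $I$, let $T\subseteq I^n$, and let $\Psi:T\to\mathbb R$ be arbitrary. Then
$$\mathbb E\sup_{t\in T}\Big[\sum_k\sigma_k\varphi(t_k)+\Psi(t)\Big]\le\mathbb E\sup_{t\in T}\Big[\kappa\sum_k\sigma_kt_k+\Psi(t)\Big].$$

### B.1 Proof of Theorem 8

We first cover $\mathcal U_d$ under an empirical measure $P_m$ on $m$ points. Let $G_i$ consist of $0$, $1$ and the $i$-th coordinates of these points. Fix $\delta=2^{-J}$ and $K=(17/\delta)^{d-3}$. Write $x=(y,s,t)$ with $y\in\mathbb R^{d-3}$, $s\in\mathbb R^2$ and $t\in\mathbb R$.

*Step 1: decomposition.* Given $f\in\mathcal U_d$, Proposition 6 partitions the $y$-grid into at most $K$ boxes $B$, with rounding error $\delta$.

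For both coordinates of $s$ and each $j=0,\dots,J$, apply Lemma 5 with $a=\mathbf 0$, $b=\mathbf 1$ and $\eta=2^{-j}$. This gives nested partitions with at most $3\cdot2^j$ intervals per coordinate. Let $\pi_j(s)$ be the least point of the level-$j$ rectangle containing $s$. Then $\pi_{j-1}(s)\le\pi_j(s)\le s$, and moving within a level-$j$ rectangle changes $f$ by at most $2\cdot2^{-j}$.

For $y\in B$, define
$$h_0(x)=f(z_B,\pi_0(s),t),\qquad h_j(x)=f(z_B,\pi_j(s),t)-f(z_B,\pi_{j-1}(s),t)\quad(j\ge1).$$
On the grid we have $|f-\sum_{j\le J}h_j|\le3\delta$.

*Step 2: covering each level.* A *level-$j$ cell* is the product of a box $B$ and a level-$j$ rectangle. There are at most $9K4^j$ such cells, and on each of them $h_j$ depends only on $t$.

For $j\ge1$, this function of $t$ is nonincreasing by (1), and it is bounded by $4\cdot2^{-j}$ in absolute value. For $j=0$, it is unimodal. By (3) it is then the sum of a nondecreasing and a nonincreasing function, both bounded by $1$.

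Apply (F1) on each cell, with the conditional law of $t$ and radius $\delta_j=\delta\,2^{(j-J)/2}$. The resulting nets depend only on the cells and on $P_m$. We have $\sum_j\delta_j\le4\delta$, and the total log-size is at most
$$\sum_{j=0}^J9K4^j\cdot\frac{C2^{-j}}{\delta_j}\le\frac{CK}{\delta^2}.$$

*Step 3: counting the cell systems.* The boxes are specified by at most $2(d-3)K$ grid values, and the nested partitions by at most $12/\delta$ more. Together these number at most $\Lambda:=6dK/\delta$. Hence $\mathcal U_d$ has a $7\delta$-net in $L_2(P_m)$ of log-size at most
$$CK/\delta^2+\Lambda\log(m+2).\tag{4}$$

*Step 4: removing $m$.* We may assume $\varepsilon\le1$, since otherwise the entropy is zero. Let $f_1,\dots,f_N$ be more than $\varepsilon$ apart in $L_2(P)$, with $N\ge2$, and put $E=\log N$.

Draw $m=\lceil16E/\varepsilon^2\rceil$ points from $P$. By the Chernoff bound, a given pair has squared empirical distance at most $\varepsilon^2/2$ with probability at most $e^{-m\varepsilon^2/8}\le N^{-2}$. So for some $P_m$ all pairs are more than $\varepsilon/\sqrt2$ apart.

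Choose $\delta\in(\varepsilon/42,\varepsilon/21]$. A ball of radius $7\delta$ then contains at most one $f_k$. Since $m+2\le21E/\varepsilon^2$, bound (4) gives
$$E\le\frac{CK}{\delta^2}+\Lambda\log\frac{21E}{\varepsilon^2}\le\frac{CK}{\delta^2}+\frac E2+\Lambda\log\frac{42\Lambda}{\varepsilon^2},$$
where we used $\log(E/2\Lambda)\le E/2\Lambda$. The last logarithm is at most $Cd/\delta$. Therefore $E\le Cd^2K/\delta^2\le(A/\varepsilon)^{d-1}$ for an absolute constant $A$.

*Step 5: shattering.* By Hoeffding's inequality and greedy packing, $\{\pm1\}^m$ contains at least $e^{m/8}$ vectors at pairwise Hamming distance greater than $m/4$. If $m$ points are $\varepsilon$-shattered, the corresponding functions are more than $\varepsilon$ apart under the uniform law on those points. Thus $\mathrm{fat}_\varepsilon\le8H(\varepsilon,\mathcal F)$. The remaining inequality is Proposition 7. ∎

### B.2 Proof of Theorem 9

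Let $\varepsilon_n=n^{-1/(d+1)}$, so that $n\varepsilon_n^2=\varepsilon_n^{-(d-1)}\ge1$.

*Upper bound.* Given the inputs, choose a maximal subset of $\mathcal F$ with pairwise $\|\cdot\|_n$ distances greater than $A\varepsilon_n$. By Theorem 8 its log-size is at most $n\varepsilon_n^2$. It contains some $f_0$ with $\|f_0-f^*\|_n\le A\varepsilon_n$.

Let $\hat f$ be the least squares fit in this set, and put $\xi_k=Y_k-f^*(X_k)$. Comparing the residuals of $\hat f$ and $f_0$ gives
$$|\hat f-f^*|^2\le2|f_0-f^*|^2+\big[4\langle\xi,\hat f-f^*\rangle-|\hat f-f^*|^2\big]-4\langle\xi,f_0-f^*\rangle.\tag{5}$$
The last term has conditional mean zero. The bracket is at most $4\max_v\langle\xi,v\rangle^2$, where $v$ ranges over at most $e^{n\varepsilon_n^2}$ unit vectors determined by the inputs. By Hoeffding's inequality its mean is at most $Cn\varepsilon_n^2$. So $\mathbb E\|\hat f-f^*\|_n^2\le C\varepsilon_n^2$.

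Now apply (F2) to $\mathcal F-f^*$. For $t\ge24A\varepsilon_n$, the probability there is at most $3e^{-nt^2/576}$. Integrating gives
$$\mathbb E\big(\|\hat f-f^*\|_P-2\|\hat f-f^*\|_n\big)_+^2\le C\varepsilon_n^2,$$
and the upper bound follows.

*Lower bound.* We use Assouad's method. Apply Proposition 7 with $\gamma=c_0\varepsilon_n$, so that $m\ge n\varepsilon_n^2$. Let $P$ be uniform on the $m$ points, let $\sigma$ be uniform, and let $Y$ be Bernoulli with mean $f_\sigma(X)$.

Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most
$$\frac nm\cdot\frac{(2\gamma)^2}{3/16}\le22c_0^2.$$
By Pinsker's inequality the total variation distance is at most $1/2$. Hence, for each $k$, the sign of $\hat f(x_k)-r_k$ differs from $\sigma_k$ with probability at least $1/4$. On that event the squared error at $x_k$ is at least $\gamma^2$. The risk is therefore at least $\gamma^2/4$. ∎

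### B.3 Proof of Corollary 10

Let $\delta_n=n^{-1/(d-1)}$ and
$$R=\sup_{g\in\mathcal U_d}\Big|\frac1n\sum_k\sigma_kg(X_k)\Big|.$$
For $d\ge4$ and $a=A\delta_n$, we have $\int_a^\infty(A/t)^{(d-1)/2}dt\le2a\sqrt n$. Since $0\in\mathcal U_d$, (F3) gives $\mathbb ER\le C\delta_n$; this is trivial if $a>1$. The Efron–Stein inequality gives $\operatorname{Var}R\le C/n$. Thus
$$\mathbb ER^2\le C\delta_n^2.\tag{6}$$
By symmetrization and (F4), the excess risk of empirical risk minimization under any $2$-Lipschitz loss is at most $C\,\mathbb ER$. This proves the upper bound.

For the lower bound, apply Proposition 7 with $\gamma=c_0(2n)^{-1/(d-1)}$, so that $m\ge2n$. Take $P$ and $\sigma$ uniform, and $Y=f_\sigma(X)$. A test point is unseen with probability at least $1/2$. Its sign is then independent of the sample, so the expected absolute error is at least $\gamma/2$. ∎

### B.4 Proof of Proposition 11

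The upper bound was shown in Appendix B.3, because squared loss is $2$-Lipschitz on $[0,1]$.

For the lower bound, apply Proposition 7 with $\gamma=c_0\delta_n/4$, so that $m\ge n$. Put $r=r_1$ and $p=\gamma/48$. With probability $1-p$, draw $X$ uniformly from the $m$ points. Otherwise draw it uniformly from $\{\mathbf 0,\mathbf 1\}$. Let $Y_k=r+\sigma_k/4$ with independent signs, so that $f^*\equiv r$. Least squares maximizes
$$\Gamma(f)=\frac1n\sum_k\Big[\tfrac12\sigma_k(f(X_k)-r)-(f(X_k)-r)^2\Big].$$

Let $S_j$ be the sum of the signs of the examples drawn at $x_j$ from the first component. Counting the points drawn exactly once,
$$\mathbb E\sum_j|S_j|\ge n(1-p)(1-1/m)^{n-1}\ge n/6.$$
Choose $\tau\in\{\pm1\}^m$ with $\tau_jS_j=|S_j|$. The terms $(r_j-r)S_j$ have mean zero, and $|f_\tau(x_j)-r|\le41\gamma$. The second component contributes at least $-p$ in expectation. Therefore
$$\mathbb E\Gamma(\hat f)\ge\mathbb E\Gamma(f_\tau)\ge\gamma/12-(41\gamma)^2-p\ge\gamma/24.$$

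Next put $\Delta=|\hat f(\mathbf 0)-r|+|\hat f(\mathbf 1)-r|$. By monotonicity, $\hat f-r=(\hat f(\mathbf 0)-r)+\lambda g$ for some $g\in\mathcal M_d$ and $0\le\lambda\le\Delta$. The constant $1$ lies in $\mathcal U_d$, so $\Gamma(\hat f)\le\Delta R$.

The Cauchy–Schwarz inequality and (6) now give $\mathbb E\Delta^2\ge c$. Finally, $\|\hat f-f^*\|_P^2\ge p\Delta^2/4$, whose mean is at least $c\delta_n$. ∎

## C. Proofs for the Polynomial-Time Algorithm

### C.1 Proof of Lemma 13

The case $q=0$ is trivial. Otherwise build the median tree from the root, maintaining that the points of a state $(B,i)$ lie in one node of depth $i-1$ of the ordered tree. Pass if they all lie in one child of that node, and split otherwise. The invariant is preserved, because the points in an equality child share their $i$-th coordinate.

Call a step to a $<$ or $>$ child a *halving*. A branch contains at most $\log_2n$ halvings.

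Fix a leaf $I_1\times\dots\times I_q$ of the ordered tree. We count the branches of the median tree that end inside it. Consider a state at which such a branch first reaches index $i$. Its descendants with index $i$ after a given number of halvings have disjoint ranges of $x_i$. If one of them is split and has a point with $x_i\in I_i$, it also has a point with $x_i\notin I_i$. Its range then contains an endpoint of $I_i$. So there are at most two such states for each number of halvings.

It follows that there are at most six ways for these branches to reach index $i+1$ after exactly $l$ halvings in coordinate $i$. At most two use an equality child, and at most four use a pass. Each vector $(l_1,\dots,l_q)$ of halving counts thus accounts for at most $6^q$ branches. Their total number is at most
$$6^q\binom{\lfloor\log_2n\rfloor+q}{q}\le(6e)^q(d/q)^q\ell^q\le17^d\ell^{d-2},$$
where we used $(d/q)^q\le e^2$. ∎

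### C.2 Proof of Lemma 14

As in Hütter et al. (2020), we separate a low-dimensional subspace from a remainder controlled by an $\ell_1$ norm. Here the subspace is adapted to the inputs.

*Step 1: one box.* Fix an integer $s\ge1$, and let $S$ be the set of indices of the points in a box. Sort $S$ by decreasing coordinate $d-1$. For each $l=0,\dots,L-1$, cut this list into consecutive blocks of length $2^l$. Sort each block by decreasing coordinate $d$, and cut it into consecutive chunks of exactly $s$ indices, leaving fewer than $s$ at the end.

Let $W_S$ be the span of the chunk indicators and of $v\mathbf 1_S$. Its dimension is at most $L|S|/s+1$.

Consider a quadrant $Q=\{x_{d-1}\ge a',\ x_d\ge b'\}$. The first condition selects a prefix of $S$, which is a disjoint union of at most $L$ blocks. Within each block, the second condition selects whole chunks and fewer than $s$ further indices. So the component $r_{S,Q}$ of $\mathbf 1_{S\cap Q}$ orthogonal to $W_S$ satisfies $|r_{S,Q}|^2\le Ls$.

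There are at most $(n+1)^{2d}$ distinct pairs $(S,S\cap Q)$. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_{S,Q}|\langle\xi,r_{S,Q}\rangle|\le CL\sqrt{ds}.\tag{7}$$

*Step 2: all boxes.* Given $g\in\mathcal G_K$, let $W$ be spanned by the spaces $W_S$ of its boxes and by the restriction of $v$ to the remaining indices. These summands have disjoint supports. We have $v\in W$ and $\dim W\le Ln/s+K+1$.

Let $\Pi$ be the orthogonal projection onto $W$. Then $(I-\Pi)(g-v)$ is a combination of vectors $r_{S,Q}$ whose coefficients have $\ell_1$ norm at most $7K$. Hence
$$a\langle\xi,g-v\rangle-|g-v|^2\le\frac{a^2}4|\Pi\xi|^2+7aK\max_{S,Q}|\langle\xi,r_{S,Q}\rangle|.\tag{8}$$

For a standard Gaussian vector $\zeta$ independent of $\xi$,
$$\mathbb Ee^{|\Pi\xi|^2/4}=\mathbb Ee^{\langle\Pi\zeta,\xi\rangle/\sqrt2}\le\mathbb Ee^{|\Pi\zeta|^2/4}=2^{\dim W/2}.$$
There are at most $(n+1)^{2dK}$ choices of $W$. By Jensen's inequality, $\mathbb E\max_W|\Pi\xi|^2\le C(Ln/s+dKL)$. Combining this with (7) and (8), and taking $s=\lceil(n/K)^{2/3}\rceil$, proves the lemma. ∎

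### C.3 Proof of Theorem 12

If $\varepsilon>1$, the zero function has risk at most $1<\varepsilon^2$. So assume $\varepsilon\le1$, which implies $d\le\log_2n$.

*Running time.* A state is described by a word of length at most $\log_2n+q$ over the four letters $<$, $>$, $=$ and "pass". There are therefore at most $n^4$ states. Let $G_i$ consist of $0$, $1$ and the observed $i$-th coordinates. The thresholds in a leaf fit can be taken from $G_{d-1}\times G_d$, so each fit is a convex quadratic program with $O(n^2)$ variables. The dynamic program divides a budget of at most $n$ among at most three children. All these steps take polynomial time.

*Approximation.* Fix $f\in\mathcal U_d$. Proposition 6 and Lemma 13 give a median tree with at most $17^d\ell^{d-2}(17/\varepsilon)^{d-2}$ leaves, hence with at most $K$. On the points of each leaf, $f$ is within $\varepsilon$ of a bivariate section $h=f(z,\cdot,\cdot)$.

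Expand $h$ on $G_{d-1}\times G_d$ in quadrant indicators. The coefficients are of three kinds:

- the value $h(0,0)$, of size at most $1$;
- the first differences along the two axes, of total size at most $2$ per axis by unimodality;
- the mixed differences, which are nonpositive and sum to $h(1,1)-h(1,0)-h(0,1)+h(0,0)\ge-2$.

So $h$ agrees on the grid with a member of $\mathcal Q$. The algorithm therefore has a feasible solution $g_0$, determined by $f$ and the inputs, with $\|g_0-f\|_n\le\varepsilon$.

*Empirical error.* By (2), $K/n\le8^{-d}(\varepsilon/\ell)^3\le1$. Also $L\le d\ell$. The bound of Lemma 14 is thus at most $Cn\,d^2\ell\,4^{-d}(\varepsilon/\ell)^2\le Cn\varepsilon^2$. Apply (5) to $\hat g$ and $g_0$, and use Lemma 14 with $a=4$ and $v=f^*$, conditionally on the inputs. This gives
$$\mathbb E\|\hat g-f^*\|_n^2\le4\|f-f^*\|_P^2+C\varepsilon^2.\tag{9}$$

*Population error.* We use offset symmetrization (Liang et al., 2015). Let $P_n'$ be the empirical measure of an independent copy of the inputs. Then
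$$P_n'-2P_n=\tfrac32(P_n'-P_n)-\tfrac12(P_n'+P_n).$$
Apply this identity to $(g-f^*)^2$, and swap each input with its copy at random. Write $t_k=(g-f^*)(X_k)\in[-8,8]$. Jensen's inequality and (F4) yield
$$\mathbb E\sup_{g\in\mathcal G_K}\big[\|g-f^*\|_P^2-2\|g-f^*\|_n^2\big]\le\frac1n\mathbb E\sup_g\sum_k(3\sigma_kt_k^2-t_k^2)\le\frac1n\mathbb E\sup_g\big[48\langle\sigma,t\rangle-|t|^2\big].$$
By Lemma 14, the right-hand side is at most $C\varepsilon^2$. Combining this with (9) and taking the infimum over $f$ completes the proof. ∎
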